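# Necessary and Sufficient Conditions for Saturated Boundary Control of Linear Conservation Laws with In-domain Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential input-to-state stability in $L^2$ is studied for 1D linear conservation laws with constant positive speeds, a saturated boundary input, and an in-domain disturbance. A given static gain is shown to ensure this property if and only if some member of an explicit family of finite linear matrix inequalities is feasible. The family recovers the best decay rate and disturbance gain to any accuracy, without commensurability assumptions on the speeds. The design problem is then addressed. Among controllers that reproduce a prescribed linear feedback for data of sufficiently small amplitude, the infimal disturbance gain equals the larger of the open-loop and unsaturated closed-loop gains. When these two linear systems are exponentially stable, an explicit model-based dynamic compensator approaches this value. An example is solved in closed form.

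---

Boundary feedback is the usual means of controlling transport in canals, pipelines, and transmission lines. For linear boundary conditions, integration along characteristics leads to difference equations and to exact stability criteria [2], [3]. Less is known when the actuator saturates.

The closest work is by Shreim, Ferrante, and Prieur [1]. Their main result, [1, Theorem 2], combines a diagonal quadratic Lyapunov functional with a sector bound. It gives sufficient matrix inequalities for exponential input-to-state stability (ISS) in $L^2$, and an upper bound on the disturbance gain. Sufficient conditions are also available for local stability of semilinear and quasilinear systems with saturation [4], [5], for ISS of linear ODE–PDE loops [6], and for semi-uniform ISS of passive systems with saturation [7]. Exact stability criteria are known for the scalar wave equation with nonlinear boundary damping [8]. The converse Lyapunov theorem of [9] is very general, but is not a finite-dimensional test. We know of no necessary and sufficient matrix inequality conditions for the problem of [1].

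On the design side, Grimm et al. [10] identified the maximum of the open-loop and unconstrained closed-loop gains as a lower bound on $L^2$ performance in finite-dimensional linear anti-windup synthesis. Anti-windup schemes for plants with dead time appear in [11], and scheduled schemes in [12]. For discrete-time plants, Yu and Ho [13] blend linear closed-loop responses according to the amplitude of a reconstructed disturbance.

This paper has two contributions, both for the plant considered in [1].

1. Theorem 1 replaces the sufficient conditions of [1] by a necessary and sufficient family of linear matrix inequalities (LMIs) for a given static gain. The certified rate and gain approach their true optimal values.
2. Theorem 2 characterizes, up to an arbitrarily small loss, the rates and gains achievable by controllers that keep a given linear feedback at small amplitude. Only two linear systems enter the answer. The compensator uses the blending architecture of [13]. The new point is that blending slowly in the *logarithm* of the amplitude approaches the lower bound.

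Several tools are borrowed. These are the decrease of a norm over a finite horizon [14], sums of squares for loops described by optimality conditions [15], [16], and averaging over lattice boxes as in Calderón's transference principle [17]. We also adapt the IMS localization formula [18] to amplitudes.

Section I states the problems and Section II treats well-posedness. Section III contains the two theorems. Section IV presents an example. Auxiliary results are in the Appendix.

### Notation

The Euclidean norm, the Lebesgue measure of a subset of $\mathbb R$, and the cardinality of a finite set are all written $|\cdot|$. The symbol $\|\cdot\|$ denotes an $L^2$ norm or an induced norm. We write $\mathcal L^2_n=L^2(0,1;\mathbb R^n)$, $\|d\|_t^2=\int_0^t\|d(s)\|^2ds$, and $a_+=\max\{a,0\}$. The $i$-th row of $N$ is $N_i$. Time signals vanish for $t\le0$.

## I. Problem Statement

### A. Problem setup

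Consider, for $t\ge0$ and $z\in(0,1)$,

$$
\begin{aligned}
&X_t+\Lambda X_z=Nd(t,z),\qquad X(0,\cdot)=X_0,\\
&X(t,0)=Hy(t)+B\sigma(u(t)),\qquad y(t)=X(t,1).
\end{aligned}\tag{1}
$$

Here $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)>0$, $H\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and $N\in\mathbb R^{n\times q}$. The map $\sigma$ projects each component $u_k$ onto $[-\bar u_k,\bar u_k]$, where $\bar u_k>0$. Set

$$\tau_i=1/\lambda_i,\qquad \bar\tau=\max_i\tau_i,\qquad \underline\tau=\min_i\tau_i,\qquad \underline u=\min_k\bar u_k.$$

A closed loop satisfies $\mathrm{ISS}(\kappa,\omega,\gamma)$, with $\kappa,\omega,\gamma>0$, if

$$
\|X(t)\|\le\kappa e^{-\omega t}\|X_0\|+\gamma\|d\|_t\tag{2}
$$

for all $t\ge0$, $X_0\in\mathcal L_n^2$, and $d\in L^2_{\rm loc}([0,\infty);\mathcal L^2_q)$. This is the estimate sought in [1, Problem 1]. The *optimal gain* of the loop is the infimum of the $\gamma$ for which (2) holds with some $\kappa,\omega$. The *optimal rate* is the corresponding supremum of $\omega$.

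**Problem 1.** Given $K\in\mathbb R^{m\times n}$, characterize when $u=Ky$ yields (2), and find the optimal rate and gain.

A *control law* is any rule that assigns a measurable input $u$ to each pair $(X_0,d)$. It *extends* $K$ if there is $r>0$ such that $\sigma(u)=Ky$ whenever $|X_0|\le r$ and $|d|\le r$ almost everywhere.

**Problem 2.** Find the best rate and gain over all control laws, and over those that extend a given $K$.

### B. Notion of solution

For $t>0$, collect the data carried by the characteristics that leave the domain at time $t$:

$$
f_i(t)=\mathbf 1_{\{t<\tau_i\}}X_{0,i}(1-\lambda_it)+\int_{(t-\tau_i)_+}^tN_i\,d\big(s,1-\lambda_i(t-s)\big)\,ds.\tag{3}
$$

A change of variables and the Cauchy–Schwarz inequality give

$$
\|f\|\le\sqrt{\bar\tau}\,\|X_0\|+\bar\tau\|N\|\,\|d\|.\tag{4}
$$

With $x(t)=X(t,0)$, system (1) becomes

$$
y_i(t)=x_i(t-\tau_i)+f_i(t),\qquad x=Hy+B\sigma(u).\tag{5}
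$$

We define the solution by

$$X_i(t,z)=x_i(t-\tau_iz)+f_i^t\big(t+\tau_i(1-z)\big),$$

where $f^t$ is (3) with $d$ set to zero after time $t$. In particular, if $d$ vanishes after time $t$, then

$$
\|X(t)\|^2=\sum_i\lambda_i\int_t^{t+\tau_i}y_i(s)^2ds.\tag{6}
$$

## II. Well-posedness of the Closed-Loop System

Until Section III-C, the input is $u=Ky$. For $T>0$ let

$$\Omega=(0,T+\bar\tau),\qquad W(t)=\operatorname{diag}\big(\lambda_i\mathbf 1_{(T,T+\tau_i)}(t)\big),\qquad \|y\|_W^2=\int_\Omega y^\top Wy.$$

Fix $c\ge0$ with $n(\|H\|+\|B\|\|K\|)e^{-c\underline\tau}\le1/2$, and put $c_T=2\underline\tau^{-1/2}e^{c(T+\bar\tau)}$.

**Proposition 1.** *For every $f\in L^2(\Omega;\mathbb R^n)$, equation (5) has a unique solution $y\in L^2(\Omega;\mathbb R^n)$. With $\Phi(f):=\|y\|_W^2$, the map $\sqrt\Phi$ is $c_T$-Lipschitz. Any two solutions of (1) satisfy, for $t\le T$,*

$$
\|X(t)-X'(t)\|\le c_T\big(\sqrt{\bar\tau}\,\|X_0-X_0'\|+\bar\tau\|N\|\,\|d-d'\|_t\big).\tag{7}
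$$

*These solutions coincide with the mild solutions of [1].*

*Proof.* Equation (5) determines $y$ successively on intervals of length $\underline\tau$. For two solutions,

$$|y-y'|(t)\le|f-f'|(t)+(\|H\|+\|B\|\|K\|)\sum_i|y-y'|(t-\tau_i).$$

Multiplying by $e^{-ct}$ and taking norms gives $\|e^{-ct}(y-y')\|\le2\|f-f'\|$. The Lipschitz bound follows, and (7) follows from it as in (4) and (6).

Strong solutions satisfy the formulas of Section I-B by integration along characteristics. By [1, Proposition 3] and its proof, a mild solution is, at each time, the limit of strong solutions whose data converge in $L^2$. Estimate (7) identifies this limit with our solution. ∎

## III. Stability Analysis and Control Design

We first reduce (2) to a single inequality on $L^2(\Omega;\mathbb R^n)$. That inequality is then used for both analysis and design.

### A. Finite-Horizon Conditions

Fix $\omega,\gamma,T>0$. Equip the data on $[0,T]$ with the Hilbert norm

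$$\|(X_0,d)\|_*^2=e^{-2\omega T}\|X_0\|^2+\gamma^2\|d\|_T^2.$$

**Proposition 2.** *If all solutions satisfy*

$$\|X(T)\|\le\|(X_0,d)\|_*,\tag{8}$$

*then $\mathrm{ISS}(\kappa,\omega,\gamma)$ holds with $\kappa=c_T\sqrt{\bar\tau}\,e^{\omega T}$. Consequently, global exponential stability for $d=0$ implies (2) for some constants.*

*Proof.* Let $t_0\in[0,T)$. If $X_0=0$, delaying $d$ by $T-t_0$ in (8) gives $\|X(t_0)\|\le\gamma\|d\|_{t_0}$. For arbitrary $X_0$, (7) then gives

$$\|X(t_0)\|\le c_T\sqrt{\bar\tau}\,\|X_0\|+\gamma\|d\|_{t_0}.$$

For $t=t_0+kT$, iteration of (8) yields

$$\|X(t)\|^2\le\big(e^{-\omega kT}c_T\sqrt{\bar\tau}\,\|X_0\|+\gamma\|d\|_{t_0}\big)^2+\gamma^2\big(\|d\|_t^2-\|d\|_{t_0}^2\big).$$

The triangle inequality in $\mathbb R^2$ gives (2).

Under global exponential stability, (7) provides $T$ and $c'>0$ with $\|X(T)\|\le\frac12\|X_0\|+c'\|d\|_T$. Hence (8) holds with $e^{-2\omega T}=1/2$ and $\gamma=\sqrt2c'$. ∎

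Let $G$ map $(X_0,d)$, with $d$ extended by zero after $T$, to $f\in L^2(\Omega;\mathbb R^n)$. Then $\|X(T)\|^2=\Phi(G(X_0,d))$. Set $M=GG^*$, where the adjoint refers to $\|\cdot\|_*$. From (3),

$$\langle g,Mg\rangle=e^{2\omega T}\sum_i\tau_i\int_0^{\tau_i}g_i^2+\frac1{\gamma^2}\int_0^T\!\!\int_0^1\Big|\sum_i\tau_ig_i(s+\tau_i\zeta)N_i^\top\Big|^2d\zeta\,ds.$$

Thus $M$ is the sum of multiplication by a matrix $M_0(t)\ge0$ and an integral operator with bounded kernel $M_1(t,t')$. Explicitly,

$$
\begin{aligned}
(M_0)_{ij}(t)&=e^{2\omega T}\tau_i\mathbf 1_{\{i=j,\ t<\tau_i\}}+\mathbf 1_{\{\tau_i=\tau_j\}}\frac{\tau_iN_iN_j^\top}{\gamma^2}\,\big|(t-\tau_i,t)\cap(0,T)\big|,\\
(M_1)_{ij}(t,t')&=\frac{\tau_i\tau_jN_iN_j^\top}{\gamma^2|\tau_i-\tau_j|}\,\mathbf 1_{\Omega_{ij}}(t,t')\qquad\text{if }\tau_i\ne\tau_j,
\end{aligned}\tag{9}
$$

and $(M_1)_{ij}=0$ if $\tau_i=\tau_j$. Here $\Omega_{ij}=\{(s+\tau_i\zeta,s+\tau_j\zeta):0<s<T,\ 0<\zeta<1\}$.

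For an integer $\ell\ge1$, cut $\Omega$ into *cells* at the multiples of $1/\ell$ and at the points $\tau_i$, $T$, $T+\tau_i$. Let $\bar M_0$ and $\bar M_1$ be the averages of $M_0$ over cells and of $M_1$ over pairs of cells. Identifying coefficients with the operators they define, set

$$
\begin{gathered}
\eta_\ell=\tfrac1\ell+\|M_0-\bar M_0\|_{L^\infty}+\|M_1-\bar M_1\|_{L^2(\Omega^2)},\\
\bar M=\bar M_0+\bar M_1+\eta_\ell I,\qquad R=\bar M^{-1}.
\end{gathered}
$$

The function $M_0$ is Lipschitz between the points $\tau_i$, and cell averages converge in $L^2$. Therefore $\eta_\ell\to0$. By construction,

$$M+\ell^{-1}I\le\bar M\le M+2\eta_\ell I.\tag{10}$$

The operators $\bar M$ and $\bar M_0+\eta_\ell I$ preserve the finite-dimensional space of cellwise constant functions, and agree on its orthogonal complement. Hence

$$
(Rf)(t)=D(t)f(t)+\int_\Omega C(t,t')f(t')\,dt',\tag{11}
$$

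where $D=(\bar M_0+\eta_\ell I)^{-1}$ and $C$ is constant on pairs of cells. Both are obtained by inverting finite matrices.

**Proposition 3.**

*(i) If $\Phi(f)\le\langle f,Rf\rangle$ for all $f\in L^2(\Omega;\mathbb R^n)$, then (8) holds.*

*(ii) Assume $\mathrm{ISS}(\kappa_0,\omega_0,\gamma_0)$ with $\omega_0>\omega$ and $\gamma_0<\gamma$. For all large $T$, and then all large $\ell$, there is $\vartheta\in(0,1)$ such that*

$$\Phi(f)\le\vartheta\langle f,Rf\rangle\qquad\forall f\in L^2(\Omega;\mathbb R^n).\tag{12}$$

*Proof.* (i) Since $GG^*\le\bar M$, we have $\|R^{1/2}G\|\le1$. In other words,

$$\langle f,Rf\rangle\le\|(X_0,d)\|_*^2\qquad\text{for }f=G(X_0,d),\tag{13}$$

which gives (8).

(ii) By (2) and the Cauchy–Schwarz inequality, $\|X(T)\|\le\vartheta_0\|(X_0,d)\|_*$, where

$$\vartheta_0^2=\kappa_0^2e^{-2(\omega_0-\omega)T}+\gamma_0^2/\gamma^2.$$

This is less than $1$ for large $T$. Given $f$, put $g=Rf$, so that $f=G(G^*g)+(\bar M-M)g$. By (10),

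$$\|G^*g\|_*^2\le\langle f,Rf\rangle,\qquad\|(\bar M-M)g\|^2\le2\eta_\ell\langle g,(\bar M-M)g\rangle\le2\eta_\ell\langle f,Rf\rangle.$$

Proposition 1 gives $\sqrt{\Phi(f)}\le(\vartheta_0+c_T\sqrt{2\eta_\ell})\langle f,Rf\rangle^{1/2}$. The factor is less than $1$ for large $\ell$. ∎

### B. Matrix Inequality Conditions

The nonlinear functional $\Phi$ couples times that differ by sums of delays, whereas $C$ couples arbitrary pairs of times. The following finite model represents both couplings without rounding the delays.

Let $\Gamma=\{\sum_ik_i\tau_i:k_i\in\mathbb Z_{\ge0}\}$ and $\mathcal A=\Gamma\cap[0,T+\bar\tau]$. Choose a basis $b_1,\dots,b_r>0$ of the free abelian group $\sum_i\mathbb Z\tau_i$. For an integer $L\ge2$ define

$$\mathcal U=\Big\{\sum_{i=1}^rk_ib_i:\ k_i\in\{0,\dots,L-1\}\Big\},\qquad\mathcal S=\{p\in\mathcal U:p-\mathcal A\subset\mathcal U\}.$$

Since $\mathcal A$ is finite, $|\mathcal S|/|\mathcal U|\to1$ as $L\to\infty$. We only consider $L$ for which $\mathcal S\neq\emptyset$.

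Cut $(-\max\mathcal U,\,T+\bar\tau)$ into finitely many open intervals $J_j$ of length at most $1/L$. Choose them so that each $J_j+p$, with $p\in\mathcal U$, either lies in one cell or is disjoint from $\Omega$. In the first case call $\alpha=(j,p)$ a *node*, and give it the weight $w_\alpha=|J_j|/|\mathcal U|$. Let $D_\alpha$, $W_\alpha$, $C_{\alpha\alpha'}$ be the values of $D$, $W$, $C$ on the corresponding cells, and let $\beta=\max\|C_{\alpha\alpha'}\|$.

Attach variables $v_\alpha\in\mathbb R^n$ and $\nu_\alpha\in\mathbb R^m$ to each node. Define linear functions $y_\alpha$ of $(v,\nu)$ recursively by

$$
(y_{(j,p)})_i=(v_{(j,p)})_i+\big(Hy_{(j,p-\tau_i)}+B\nu_{(j,p-\tau_i)}\big)_i,\tag{14}
$$

where terms not indexed by a node are zero. Introduce the quadratic forms

$$
\begin{aligned}
|v|_w^2&=\sum_\alpha w_\alpha|v_\alpha|^2,\\
\hat R(v)&=\sum_\alpha w_\alpha v_\alpha^\top D_\alpha v_\alpha+\sum_{\alpha,\alpha'}w_\alpha w_{\alpha'}v_\alpha^\top C_{\alpha\alpha'}v_{\alpha'},\\
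\hat\Phi(v,\nu)&=\frac{|\mathcal U|}{|\mathcal S|}\sum_{\alpha=(j,p),\ p\in\mathcal S}w_\alpha y_\alpha^\top W_\alpha y_\alpha,\\
\Pi(v,\nu)&=\hat R(v)-\frac\beta L|v|_w^2-\hat\Phi(v,\nu).
\end{aligned}
$$

Call $(v,\nu)$ *consistent* if $\nu_\alpha=\sigma(Ky_\alpha)$ at every node. Each $v$ has exactly one consistent $\nu$.

To describe saturation at all amplitudes, add a scalar variable $\rho$. Let $\mathcal G$ consist of the polynomials $1$, $1-\underline u^2\rho^2$, and, for each node $\alpha$ and channel $k$,

$$
(Ky_\alpha-\nu_\alpha)_k\,(\nu_{\alpha,k}\pm\rho\bar u_k),\qquad\rho^2\bar u_k^2-\nu_{\alpha,k}^2.\tag{15}
$$

The three polynomials in (15) are nonnegative exactly when $\nu_{\alpha,k}$ is the projection of $(Ky_\alpha)_k$ onto $[-|\rho|\bar u_k,|\rho|\bar u_k]$. This follows by considering the sign of $(Ky_\alpha-\nu_\alpha)_k$.

Let $Z$ be the vector of monomials in $(v,\nu,\rho)$ of degree at most $\delta$. Our condition is the existence of symmetric matrices $Q$ and $Q_g$ such that

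$$
\Pi=\big(1-|v|^2-|\nu|^2\big)Z^\top QZ+\sum_{g\in\mathcal G}g\,Z^\top Q_gZ,\qquad Q_g\ge0.\tag{16}
$$

After coefficients are matched, (16) is a finite LMI feasibility problem.

**Theorem 1.** *Consider (1) with $u=Ky$, and let $\omega,\gamma>0$.*

*(i) If (16) is feasible for some $(T,\ell,L,\delta)$, then $\mathrm{ISS}(\kappa,\omega,\gamma)$ holds with $\kappa=c_T\sqrt{\bar\tau}\,e^{\omega T}$.*

*(ii) If $\mathrm{ISS}(\kappa_0,\omega_0,\gamma_0)$ holds with $\omega_0>\omega$ and $\gamma_0<\gamma$, then (16) is feasible whenever $T,\ell,L,\delta$ are chosen large enough, in this order.*

*Hence $K$ yields (2) for some constants if and only if some instance of (16) is feasible. In that case, the supremum of the certified $\omega$ and the infimum of the certified $\gamma$ are the optimal rate and gain.*

*Proof.* Both parts use the following locality property. Suppose that $(v,\nu)$ is consistent, $s\in J_j$, and $f(s+p)=v_{(j,p)}$ for all nodes $(j,p)$ with this $j$. Then

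$$y(s+p)=y_{(j,p)}\qquad\text{for all such nodes with }p\in\mathcal S.\tag{17}$$

Indeed, computing $y(s+p)$ from (5) only involves positive times $s+p-a$ with $a\in\mathcal A$. Each of these corresponds to a node $(j,p-a)$, so (5) and (14) are the same recursion.

*(i), Step 1: $\Pi\ge0$ on consistent pairs.* Divide a nonzero consistent pair by its Euclidean norm, and let $\rho$ be the reciprocal of that norm. The polynomials (15) are then nonnegative. If $\rho>1/\underline u$, then $|\nu_{\alpha,k}|\le1<\rho\bar u_k$. In that case $\nu_\alpha=Ky_\alpha$ at every node, and $\rho$ may be replaced by $1/\underline u$. Now (16) and homogeneity give $\Pi\ge0$.

*(i), Step 2: sampling.* Fix a Borel representative of $f\in L^2(\Omega;\mathbb R^n)$. Draw the points $s_j\in J_j$ independently and uniformly. Set $v_{(j,p)}=f(s_j+p)$, and take $\nu$ consistent.

For each fixed $p$, the intervals $J_j+p$ that correspond to nodes partition $\Omega$ up to finitely many points. Together with (17), this gives

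$$\mathbb E|v|_w^2=\|f\|^2,\qquad\mathbb E\sum_\alpha w_\alpha v_\alpha^\top D_\alpha v_\alpha=\langle f,Df\rangle,\qquad\mathbb E\hat\Phi=\Phi(f).$$

For the same reason, the double sum in $\hat R$, evaluated at $\mathbb Ev$, equals $\langle f,Cf\rangle$. Put $\tilde v=v-\mathbb Ev$. Samples with different $j$ are independent, and $\sum_pw_{(j,p)}\le|J_j|\le1/L$. Therefore

$$
\big|\mathbb E\hat R(v)-\langle f,Rf\rangle\big|\le\beta\sum_j\mathbb E\Big(\sum_pw_{(j,p)}|\tilde v_{(j,p)}|\Big)^2\le\frac\beta L\,\mathbb E|\tilde v|_w^2\le\frac\beta L\|f\|^2.
$$

It follows that $\langle f,Rf\rangle-\Phi(f)\ge\mathbb E\Pi\ge0$. Propositions 3(i) and 2 prove (i).

*(ii), Step 1: a uniform margin.* Choose $T,\ell$ so that (12) holds. Let $(v,\nu)$ be consistent, and take the sets $E_k$ of Lemma 1 in the Appendix. Define $f^k$ to equal $v_{(j,p)}$ on $(E_k\cap J_j)+p$ for each node, and zero elsewhere.

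These sets are disjoint, and their measures tend to $w_{(j,p)}$. Using (11), (17), and $W\ge0$, we get

$$\|f^k\|^2\to|v|_w^2,\qquad\langle f^k,Rf^k\rangle\to\hat R(v),\qquad\liminf_k\Phi(f^k)\ge\frac{|\mathcal S|}{|\mathcal U|}\hat\Phi(v,\nu).$$

Thus $\hat R(v)\ge\|\bar M\|^{-1}|v|_w^2$, and (12) gives $\hat\Phi\le\vartheta\frac{|\mathcal U|}{|\mathcal S|}\hat R$. For large $L$ we obtain

$$
\Pi(v,\nu)\ge\Big[\Big(1-\vartheta\frac{|\mathcal U|}{|\mathcal S|}\Big)\|\bar M\|^{-1}-\frac\beta L\Big]|v|_w^2.\tag{18}
$$

The bracket is positive for large $L$, because $\vartheta$, $\bar M$, and $\beta$ do not depend on $L$.

*(ii), Step 2: the certificate.* Consider the set on which $|v|^2+|\nu|^2=1$ and every $g\in\mathcal G$ is nonnegative. On this set $v\ne0$, since $v=0$ forces $\nu=0$ by (14) and (15).

If $\rho\neq0$, the pair $(v,\nu)/|\rho|$ is consistent, so (18) holds by homogeneity. If $\rho=0$, then $\nu=0$, and (18) follows by keeping $v$ fixed and letting the saturation levels tend to zero. Hence $\Pi$ is strictly positive on this set.

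Apply Lemma 3 with generators $\mathcal G$ and $\pm(1-|v|^2-|\nu|^2)$. Its hypothesis holds because

$$1+\underline u^{-2}-|v|^2-|\nu|^2-\rho^2=(1-|v|^2-|\nu|^2)+\underline u^{-2}(1-\underline u^2\rho^2).$$

This gives (16) for all large $\delta$. ∎

**Remark 1.** By (ii), every gain $K$ certified by [1, Theorem 2] is certified by (16), with an arbitrarily small loss in $\omega$ and $\gamma$. Section IV shows that the inclusion is strict. The LMIs can be very large, and we give no a priori bound on the indices needed. The constant $\kappa$ is not optimized.

### C. Control Design

Let $\Sigma_0$ and $\Sigma_K$ be the linear systems obtained from (1) with the boundary conditions $X(t,0)=Hy(t)$ and $X(t,0)=(H+BK)y(t)$, respectively. The preceding results apply to both, by taking $B=0$ and the appropriate boundary matrix.

For $r_0>0$ and $\varepsilon\in(0,1]$ define

$$\theta(r)=\min\big\{1,\big(\varepsilon\ln(r_0/r)\big)_+\big\},\qquad\theta(0)=1.$$

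Consider the following compensator, started at rest:

$$
\begin{aligned}
f_i(t)&=y_i(t)-\big(Hy+B\sigma(u)\big)_i(t-\tau_i),\\
\hat y_i(t)&=\big((H+BK)\hat y\big)_i(t-\tau_i)+\theta(|f(t)|)\,f_i(t),\\
u(t)&=K\hat y(t).
\end{aligned}\tag{19}
$$

It is causal, measures only $y$, and stores its signals over a window of length $\bar\tau$. By (5), its first line reconstructs exactly the signal (3).

**Theorem 2.**

*(i) If some control law gives $\mathrm{ISS}(\kappa,\omega,\gamma)$ for (1), then $\Sigma_0$ satisfies $\mathrm{ISS}(\kappa,\omega,\gamma)$. If the law extends $K$, then so does $\Sigma_K$, with the same constants.*

*(ii) Suppose that $\Sigma_0$ and $\Sigma_K$ satisfy $\mathrm{ISS}(\kappa_0,\omega_0,\gamma_0)$. Let $0<\omega<\omega_0$ and $\gamma>\gamma_0$. For sufficiently small $r_0$ and $\varepsilon$, the compensator (19) extends $K$, never saturates, and gives $\mathrm{ISS}(\kappa,\omega,\gamma)$ for some $\kappa$.*

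*Proof.* (i) Apply the law to the data $(sX_0,sd)$, with $s>0$. The state at time $t$ is $s$ times the response of $\Sigma_0$ to $(X_0,d)$, plus the response from zero data to $\sigma(u)$. By (5), the second term is bounded independently of $s$. Divide (2) by $s$ and let $s\to\infty$.

If the law extends $K$, then $\Sigma_K$ satisfies (2) for data of small amplitude. Linearity extends this to bounded data, and density with (7) extends it to all data.

(ii) *Step 1: representation of the closed loop.* For $\Sigma_0$ and $\Sigma_K$, iteration of (5) gives

$$y(t)=(Y*f)(t):=\sum_{a\in\Gamma}Y(a)f(t-a),$$

with matrix coefficients that we denote by $Y_0$ and $Y_1$, respectively.

Fix $a\in\Gamma$ and $\xi\in\mathbb R^n$. For small $\eta>0$, the signal $f=\xi\mathbf 1_{(0,\eta)}$ comes from $d=0$ and an initial state with $\|X_0\|^2\le\eta|\xi|^2/\underline\tau$. Since $\Gamma$ is locally finite, $y=Y(a)\xi$ on $(a,a+\eta)$ when $\eta$ is small enough. By (6) and (2),

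$$\|Y(a)\|\le\kappa_0\sqrt{\bar\tau/\underline\tau}\;e^{-\omega_0a}.$$

Put $\bar Y(a)=\|Y_0(a)\|+\|Y_1(a)\|$. Since $|\Gamma\cap[0,t]|\le(1+t/\underline\tau)^n$,

$$S:=\sum_{a\in\Gamma}e^{\omega a}\bar Y(a)<\infty.\tag{20}$$

We have $\hat y=Y_1*(\theta(|f|)f)$ and $\theta(r)r\le r_0$. Choose $r_0$ with $\|K\|Sr_0<\underline u$. Then $\sigma(u)=u$ for all data. Subtracting the second line of (19) from (5) gives

$$
y=Y_1*\big(\theta(|f|)f\big)+Y_0*\big((1-\theta(|f|))f\big).\tag{21}
$$

For data of small amplitude, (3) gives $|f|\le r_0e^{-1/\varepsilon}$. Then $\theta(|f|)=1$ and $y=\hat y$, so the compensator extends $K$.

*Step 2: removal of the distant past.* Fix $t$ and $T$. By causality, we may set $d=0$ after time $t$. Write $f=f^{(0)}+f^{(1)}+f^{(2)}$, where the three terms come from $X_0$, from $d$ before $(t-T)_+$, and from $d$ after $(t-T)_+$. Let $X',y'$ be the closed-loop response to $f^{(2)}$ alone.

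Since $|r\theta'(r)|\le\varepsilon$ almost everywhere, the maps $\xi\mapsto\theta(|\xi|)\xi$ and $\xi\mapsto(1-\theta(|\xi|))\xi$ are $2$-Lipschitz. By (21),

$$|y-y'|(s)\le2\sum_a\bar Y(a)\big(|f^{(0)}|+|f^{(1)}|\big)(s-a).$$

For $s>t$, the term $f^{(0)}$ contributes only if $a>t-\bar\tau$, and $f^{(1)}$ only if $a>T-\bar\tau$. Minkowski's inequality, (4), (6), and (20) give

$$
\|X(t)\|\le\|X'(t)\|+c_1\big(e^{-\omega t}\|X_0\|+e^{-\omega T}\|d\|_t\big),\tag{22}
$$

with $c_1$ independent of $t$, $T$, and $\varepsilon$.

Fix $\gamma_1\in(\gamma_0,\gamma)$ and build $R$ from $(\omega,\gamma_1)$. Choose $T$, and then $\ell$, so that $c_1e^{-\omega T}\le\gamma-\gamma_1$ and (12) holds for both linear systems with a common $\vartheta<1$. For $\varsigma\in[0,1]$ put $Y_\varsigma=\varsigma Y_1+(1-\varsigma)Y_0$. By convexity,

$$\|Y_\varsigma*g\|_W^2\le\vartheta\langle g,Rg\rangle\qquad\forall g\in L^2(\Omega;\mathbb R^n).\tag{23}$$

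*Step 3: localization in amplitude.* Fix $f\in L^2(\Omega;\mathbb R^n)$. Define a linear operator and a quadratic form by

$$(\mathcal Yg)(t)=\sum_{a\in\mathcal A}Y_{\theta(|f(t-a)|)}(a)\,g(t-a),\qquad\Psi(g)=\vartheta\langle g,Rg\rangle-\|\mathcal Yg\|_W^2.$$

By (21), $y=\mathcal Yf$ on $\Omega$. By (11) and the finiteness of $\mathcal A$, the form $\Psi$ satisfies the hypothesis of Lemma 2, with a constant $c_2$ independent of $f$ and $\varepsilon$.

Take $\Delta=\varepsilon^{-1/2}$ and $f_s=f\,\mathbf 1_{\{s\le\ln|f|<s+\Delta\}}$. Wherever $f_s\ne0$, we have $|\theta(|f|)-\theta(e^s)|\le\varepsilon\Delta=\sqrt\varepsilon$. Hence

$$\|\mathcal Yf_s-Y_{\theta(e^s)}*f_s\|\le S\sqrt\varepsilon\,\|f_s\|.$$

Each of the two functions on the left has norm at most $S\|f_s\|$. Thus (23) gives $\Psi(f_s)\ge-c_3\sqrt\varepsilon\|f_s\|^2$, with $c_3=2S^2/\underline\tau$. Integrating in $s$ and applying Lemma 2, we obtain

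$$\|y\|_W^2\le\vartheta\langle f,Rf\rangle+(2c_2+c_3)\sqrt\varepsilon\,\|f\|^2.$$

Choose $\varepsilon$ with $(2c_2+c_3)\sqrt\varepsilon\le(1-\vartheta)\|\bar M\|^{-1}$. Then $\|y\|_W^2\le\langle f,Rf\rangle$ for every $f$.

By (6) and (13), solutions from zero initial data satisfy $\|X(T)\|\le\gamma_1\|d\|_T$. The map (21) is time invariant, so a time shift gives $\|X'(t)\|\le\gamma_1\|d\|_t$. Substitution in (22) proves (2) with $\kappa=c_1$. ∎

Write $\gamma(\Sigma)$ and $\omega(\Sigma)$ for the optimal gain and rate of a linear system $\Sigma$.

**Corollary 1.**

*(i) Some control law achieves (2) if and only if $\Sigma_0$ is exponentially stable. Every achievable triple $(\kappa,\omega,\gamma)$ is already achieved by $u=0$.*

*(ii) Some control law extending $K$ achieves (2) if and only if $\Sigma_0$ and $\Sigma_K$ are exponentially stable. In that case, over all such laws,*

$$\inf\gamma=\max\{\gamma(\Sigma_0),\gamma(\Sigma_K)\},\qquad\sup\omega=\min\{\omega(\Sigma_0),\omega(\Sigma_K)\}.$$

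*Proof.* By Proposition 2, each linear system is exponentially stable if and only if it satisfies (2) for some constants. Two such estimates remain valid with the larger $\kappa$, the smaller $\omega$, and the larger $\gamma$. Both claims now follow from Theorem 2. ∎

**Remark 2.** Part (i) settles the minimization of the global gain proposed in [1]: $K=0$ is optimal. This reflects the familiar fact that a bounded input is negligible for large signals. Part (ii) shows how feedback remains useful. If $\gamma(\Sigma_K)<\gamma(\Sigma_0)$, the better gain is obtained at small amplitude while the global gain stays arbitrarily close to optimal. The price is that the guaranteed linear zone $|f|\le r_0e^{-1/\varepsilon}$ shrinks as $\varepsilon\to0$. The compensator also uses exact knowledge of $\Lambda$, $H$, and $B$.

## IV. Example

Let $h>0$, $\bar u_1=1$, $N=K=I$, and

$$\Lambda=\begin{pmatrix}\sqrt2&0\\0&1\end{pmatrix},\qquad H=\begin{pmatrix}0&h\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0&-h\\h&0\end{pmatrix}.$$

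Under $u=Ky$, the boundary condition is $x_1=h(y_2-\sigma_2(y_2))$ and $x_2=h\sigma_1(y_1)$.

**The conditions of [1].** The first inequality of [1, Theorem 2] involves $\mu>0$ and a diagonal matrix $P\Lambda=\operatorname{diag}(p_1,p_2)>0$. Evaluated at the vector $(y_1,y_2,0,-y_2)$, it gives

$$h^2(p_1y_2^2+p_2y_1^2)\le e^{-\mu}(p_1y_1^2+p_2y_2^2)\qquad\forall y.$$

This forces $h<1$, whatever the saturation levels.

**The exact condition.** For $d=0$ and $t>0$, we have $y_2(t+\tau_2)=h\sigma_1(y_1(t))$. Consequently,

$$|y_1(t+\tau_1+\tau_2)|=h\big(h\min\{|y_1(t)|,1\}-\bar u_2\big)_+\le h(h-\bar u_2)_+|y_1(t)|.$$

If $h(h-\bar u_2)<1$, the loop is globally exponentially stable, and Proposition 2 gives (2). Otherwise, $X\equiv(h(h-\bar u_2),h)$ is a nonzero equilibrium. By Theorem 1, some instance of (16) is therefore feasible exactly when

$$h<\tfrac12\Big(\bar u_2+\sqrt{\bar u_2^2+4}\Big).$$

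This threshold is $1.618\ldots$ for $\bar u_2=1$, and grows without bound with $\bar u_2$.

**The compensator.** Take $h=2$ and $\bar u_2=1$, so that the static loop has the equilibrium $(2,2)$. Both linear systems forget their initial state after time $\tau_1+\tau_2$.

Since $N=I$, the disturbance part of (9), with $\gamma=1$, is multiplication by $\operatorname{diag}(m_1,m_2)$, where $m_i(t)=\tau_i|(t-\tau_i,t)\cap(0,T)|$. For $\Sigma_0$, we have $y_1(t)=f_1(t)+hf_2(t-\tau_1)$ and $y_2=f_2$. In (6), these two components use $f_2$ on disjoint intervals. For $T\ge\tau_1+\tau_2$ we get

$$\gamma(\Sigma_0)^2=\sup_{t>T}\max\big\{\lambda_1\big(m_1(t)+h^2m_2(t-\tau_1)\big),\ \lambda_2m_2(t)\big\}=\tau_1+\frac{h^2\tau_2^2}{\tau_1}=\frac9{\sqrt2}.$$

Exchanging the indices gives $\gamma(\Sigma_K)^2=\tau_2+h^2\tau_1^2/\tau_2=3$. Thus (19) achieves any decay rate and any global gain above $3\cdot2^{-1/4}\approx2.523$. Its small-amplitude gain is $\sqrt3\approx1.732$. No control law has a global gain below $3\cdot2^{-1/4}$.

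## V. Conclusion

For constant-speed linear conservation laws under a given saturated static boundary feedback, exponential ISS in $L^2$ has been characterized by a family of finite LMIs that recovers the optimal rate and gain. For controllers that keep a prescribed feedback at small amplitude, the performance limits are those of two linear systems, and the compensator (19) approaches them.

Two questions remain open. One is how to reduce the size of (16), for instance by exploiting sparsity. The other is to find the best global gain when the size of the linear zone is prescribed.

## Appendix: Auxiliary Results

The first lemma is an explicit version of the classical Rokhlin tower construction.

**Lemma 1.** *Let $\mathcal U$ be as in Section III-B. There are measurable sets $E_k\subset\mathbb R$ such that, for each $k$, the translates $E_k+p$, $p\in\mathcal U$, are pairwise disjoint, and $|E_k\cap J|\to|J|/|\mathcal U|$ for every bounded interval $J$.*

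*Proof.* The $b_i$ are rationally independent. By Kronecker's theorem, there are arbitrarily large $\varpi$ for which each $\varpi b_i$ is as close as desired to $L^{-i}$ modulo $1$. The numbers $\sum_ik_iL^{-i}$, with $0\le k_i<L$, are the $L^r$ distinct multiples of $L^{-r}$ in $[0,1)$.

For $k\ge2$, choose $\varpi>k$ so that every $\varpi p$, $p\in\mathcal U$, is at distance less than $L^{-r}/(2k)$ from its corresponding multiple, modulo $1$. Set

$$E_k=\big\{t:\ \varpi t\bmod1\in[0,(1-1/k)L^{-r})\big\}.$$

The translates $E_k+p$ correspond to disjoint arcs of the circle. The set $E_k$ has period $1/\varpi<1/k$ and density $(1-1/k)/|\mathcal U|$, which gives the limit. ∎

**Lemma 2.** *Extend functions on $\Omega$ by zero, and let*

$$\Psi(g)=\sum_a\int g(t)^\top P_a(t)g(t+a)\,dt+\iint g(t)^\top P(t,t')g(t')\,dt\,dt',$$

*where the sum is finite and $\sum_a\|P_a\|_{L^\infty}+|\Omega|\,\|P\|_{L^\infty}\le c_2$. For $f\in L^2(\Omega;\mathbb R^n)$ and $\Delta>0$, put $f_s=f\,\mathbf 1_{\{s\le\ln|f|<s+\Delta\}}$. Then*

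$$\frac1\Delta\int_{\mathbb R}\|f_s\|^2ds=\|f\|^2,\qquad\Big|\Psi(f)-\frac1\Delta\int_{\mathbb R}\Psi(f_s)\,ds\Big|\le\frac{2c_2}\Delta\|f\|^2.$$

*Proof.* Suppose that $\xi=|f(t)|$ and $\xi'=|f(t')|$ are positive. The set of $s$ for which $f_s(t)$ and $f_s(t')$ are both nonzero has measure $(\Delta-|\ln(\xi/\xi')|)_+$. Taking $t=t'$ gives the first identity.

By Fubini's theorem, averaging in $s$ multiplies each integrand of $\Psi(f)$ by $(1-|\ln(\xi/\xi')|/\Delta)_+$. The resulting change is at most the norm of the matrix coefficient times

$$\frac{\xi\xi'|\ln(\xi/\xi')|}\Delta\le\frac{\xi^2+\xi'^2}\Delta.$$

Integration gives the second claim. ∎

**Lemma 3** (Putinar [16]). *Let $g_1,\dots,g_s$ be real polynomials in $\xi$. Let $\mathcal M$ be the set of polynomials $q_0+\sum_iq_ig_i$ in which every $q_i$ is a sum of squares. If $c-|\xi|^2\in\mathcal M$ for some $c>0$, then every polynomial that is strictly positive on $\{g_1\ge0,\dots,g_s\ge0\}$ belongs to $\mathcal M$.*
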